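\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\regret}{Regret}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\dv}[2]{D(#1\,\|\,#2)}

\title{Spectral Hypentropy Meets Soft Thresholding}
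\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral hypentropy of Ghai, Hazan, and Singer is a regularizer for
rectangular matrices that links additive and multiplicative updates. Their main
theorem states that it is $(2\tau+2\beta\min\{m,n\})^{-1}$-strongly convex in
the trace norm on the ball of radius $\tau$. We give a short first-order proof,
with the larger modulus $(2\tau+\beta\min\{m,n\})^{-1}$. The inverse mirror map
is a positive mixture of singular value soft-thresholding maps. Each of these
obeys a simple Euclidean inequality and a rank bound, and Cauchy--Schwarz
combines them. The proof uses no Hessian, Fenchel conjugate, symmetrization, or
matrix entropy inequality. The regret bound for the spectral hypentropy update
follows, with its constant halved.
\end{abstract}

\section{Introduction}

A regret bound for mirror descent has two ingredients, the diameter of the
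domain and the strong convexity of the regularizer. When the parameters form a
matrix and the regularizer depends on its singular values, the diameter can be
read off from the vector case. Strong convexity is harder, since it compares two
matrices whose singular vectors may be unrelated.

\citet{GHS} introduced the hypentropy, a regularizer whose parameter $\beta$
moves the update between gradient descent and exponentiated gradient. Their main
theorem (Sec.~4.3 of that paper) is the strong convexity of its spectral version
in the trace norm. It gives $O(\sqrt{T\log\min\{m,n\}})$ regret over $m\times n$
matrices. Their proof has several stages. Rectangular matrices are embedded in a
space of symmetric matrices of bounded rank, and the Fenchel conjugate of the
potential is computed there. The Hessian of the conjugate is bounded by a lemma
of \citet{JN} and von Neumann's trace inequality. A local duality between
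smoothness and strong convexity then carries the bound back to the potential.

We replace these stages with one observation: $\sinh$ is a positive mixture of
the hinge functions $a\mapsto(a-s)_+$. On singular values a hinge acts by soft
thresholding, which lowers the rank. The mixture therefore cuts the difference
of two matrices into layers of known rank. On each layer we pass from the trace
norm to the Euclidean norm and pay the rank. The total payment is at most
$2\tau+\beta\min\{m,n\}$, and its reciprocal is our modulus. We prove everything
we use beyond calculus, the singular value decomposition, and the basic norm
inequalities recalled in Sec.~\ref{setting:sec}.

\paragraph{Related work}
The potential, the algorithm, and both theorems below, up to constants, are due
to \citet{GHS}. Our Cauchy--Schwarz step is modeled on their proof for vectors,
with thresholds in place of coordinates. The potential was later applied to
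matrix sensing by \citet{WR} and to contextual bandits by \citet{DGJ}, who state
the symmetric case with the original modulus.

Our tools are classical. Mixtures of hinges are a standard device in the theory
of majorization \citep{MOA}. Singular value thresholding is the proximal map of
the trace norm \citep[Thm.~2.1]{CCS}, and Lemma~\ref{threshold:lemma} is the
firm nonexpansiveness of that map \citep{Moreau}. We give the usual monotonicity
argument for it, which is also used in the convergence analysis of \citet{CCS}.
What we add is the combination of these tools with a rank count, which we have
not seen elsewhere.

For density matrices, the counterpart of the theorem is the quantum Pinsker
inequality. It is usually deduced from data processing, and it also follows from
uniform convexity of Schatten norms \citep{Carlen}. Data processing in turn
follows from the integral formula of \citet{Frenkel}, which now has a very short
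proof \citep{YG}; see also the layer cake formulas of \citet{LHC}. Those
formulas integrate positive parts or spectral projections of a linear
combination of two positive semidefinite matrices. We threshold each matrix
separately, so our integral formula is a scalar identity and applies to
rectangular matrices as it stands.

\paragraph{Organization of paper}
Sec.~\ref{setting:sec} fixes notation and Sec.~\ref{div:sec} records the scalar
mixture. Sec.~\ref{matrix:sec} proves strong convexity and deduces the regret
bound. The standard mirror descent calculation behind that deduction is in
App.~\ref{omd:sec}.

\section{Problem Setting}\label{setting:sec}

\paragraph{Notation.}
We work in $\RR^{m\times n}$ with $\ip{\bX}{\bY}=\Tr(\bX^\top\bY)$, and put
$k=\min\{m,n\}$ and $(x)_+=\max\{x,0\}$. A singular value decomposition (SVD) is
written $\bX=\sum_{i=1}^k\sigma_i(\bX)\bu_i\bv_i^\top$. The $p$-norm of the
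singular values is $\|\bX\|_p$, so $p=1,2,\infty$ give the trace, Euclidean, and
spectral norms. They satisfy
\begin{equation}\label{norms:eq}
  \ip{\bX}{\bY}\le\|\bX\|_1\|\bY\|_\infty
  \qquad\text{and}\qquad
  \|\bX\|_1\le\sqrt{\rank(\bX)}\,\|\bX\|_2~,
\end{equation}
as one sees at once from an SVD of $\bX$. Let $B_\tau=\{\bX:\|\bX\|_1\le\tau\}$.
A differentiable function $\Phi$ has Bregman divergence
\[
  \dv{\bX}{\bY}=\Phi(\bX)-\Phi(\bY)-\ip{\nabla\Phi(\bY)}{\bX-\bY}~.
\]
We call $\Phi$ $\alpha$-strongly convex in the trace norm on $B_\tau$ if
$\dv{\bX}{\bY}\ge\frac{\alpha}{2}\|\bX-\bY\|_1^2$ for all $\bX,\bY\in B_\tau$.

\paragraph{Online Convex Optimization.}
At time $t=1,\dots,T$ a learner plays $\bW^t$ in a compact convex set $\calK$
and is then shown a convex loss $\ell_t$. Its regret is
$\regret_T=\sum_t\ell_t(\bW^t)-\min_{\bU\in\calK}\sum_t\ell_t(\bU)$.

\section{Hypentropy Divergence}\label{div:sec}

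\begin{definition}[\citealp{GHS}]
For $\beta>0$, the hypentropy of a scalar and the spectral hypentropy of a
matrix are
\[
  \phi_\beta(x)=x\arcsinh\Big(\frac{x}{\beta}\Big)-\sqrt{x^2+\beta^2}~,
  \qquad
  \Phi_\beta(\bX)=\sum_{i=1}^k\phi_\beta(\sigma_i(\bX))~.
\]
\end{definition}

From now on $D$ is the divergence of $\Phi_\beta$. The scalar mirror map is
$\phi_\beta'(x)=\arcsinh(x/\beta)$, and its inverse is $a\mapsto\beta\sinh a$.
Let $\mu$ be the positive measure on $[0,\infty)$ with an atom of mass $\beta$
at $0$ and density $\beta\sinh s$ for $s>0$. For every $a\ge0$,
\begin{align}
  \int(a-s)_+\,d\mu(s)
    &=\beta a+\beta\int_0^a(a-s)\sinh s\,ds=\beta\sinh a~,\label{mixture:eq}\\
  \mu\big((0,a)\big)
    &=\beta(\cosh a-1)\le\beta\sinh a~,\label{mass:eq}
\end{align}
where the inequality holds because $\cosh a-\sinh a=e^{-a}\le1$. The atom alone
would give a linear mirror map, that is, gradient descent. The density supplies
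the multiplicative behavior.

\section{Spectral Hyperbolic Divergence}\label{matrix:sec}

We first recall, with proofs, two standard facts about functions of singular
values. We then apply the mixture \eqref{mixture:eq} to matrices.

\subsection{Matrix Functions}

For $f:[0,\infty)\to\RR$ with $f(0)=0$, put
$f(\bX)=\sum_i f(\sigma_i(\bX))\bu_i\bv_i^\top$. This does not depend on the
SVD, since it equals $g(\bX\bX^\top)\bX$ in the usual symmetric functional
calculus, for any $g$ with $f(x)=xg(x^2)$. The following formula
\citep[see][]{Lewis} serves only to identify the mirror map.

\begin{lemma}\label{gradient:lemma}
If $f$ is even and continuously differentiable, then
$F(\bX)=\sum_i f(\sigma_i(\bX))$ is continuously differentiable and
$\nabla F(\bX)=f'(\bX)$. In particular,
$\nabla\Phi_\beta(\bX)=\arcsinh(\bX/\beta)$.
\end{lemma}
\begin{proof}
For $f(x)=x^{2j}$ with $j\ge1$, the gradient of $F(\bX)=\Tr((\bX\bX^\top)^j)$ is
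$2j(\bX\bX^\top)^{j-1}\bX=f'(\bX)$. The claim thus holds for even polynomials.
By Weierstrass's theorem, $f$ is a uniform limit on $[-R,R]$ of even polynomials
whose derivatives tend uniformly to $f'$. The associated matrix functions and
their gradients converge uniformly on $\{\|\bX\|_\infty<R\}$, so the claim
passes to the limit.
\end{proof}

\subsection{Soft Thresholding}

For $s\ge0$, soft thresholding applies the hinge at $s$ to the singular values,
\[
  S_s(\bA)=\sum_{i=1}^k(\sigma_i(\bA)-s)_+\,\bu_i\bv_i^\top~.
\]

\begin{lemma}\label{threshold:lemma}
For any $\bA,\bB$ and $s\ge0$, the difference $\bD=S_s(\bA)-S_s(\bB)$ satisfies
$\|\bD\|_2^2\le\ip{\bD}{\bA-\bB}$.
\end{lemma}
\begin{proof}
We have $\bA-S_s(\bA)=\sum_i\min\{\sigma_i(\bA),s\}\bu_i\bv_i^\top$. The same
formula for $\bB$ shows that $\|\bB-S_s(\bB)\|_\infty\le s$. By
\eqref{norms:eq},
\[
  \ip{S_s(\bA)}{\bA-S_s(\bA)}=s\,\|S_s(\bA)\|_1\ge\ip{S_s(\bA)}{\bB-S_s(\bB)}~.
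\]
This says that $\ip{S_s(\bA)}{\bA-\bB-\bD}\ge0$. Exchanging $\bA$ and $\bB$
gives $\ip{S_s(\bB)}{\bA-\bB-\bD}\le0$. Subtracting, we get
$\ip{\bD}{\bA-\bB-\bD}\ge0$.
\end{proof}

\subsection{Strong Convexity of Spectral Hypentropy}

Since $2\tau+\beta k\le2(\tau+\beta k)$, the next statement implies the main
theorem of \citet{GHS}.

\begin{theorem}\label{main:theorem}
For all $\beta,\tau>0$ and all $m,n$, the spectral hypentropy $\Phi_\beta$ is
$(2\tau+\beta\min\{m,n\})^{-1}$-strongly convex in the trace norm on
$B_\tau\subseteq\RR^{m\times n}$.
\end{theorem}

\begin{proof}
Write $L=2\tau+\beta k$. Given $\bX,\bY\in B_\tau$, let
$\bA=\nabla\Phi_\beta(\bX)$ and $\bB=\nabla\Phi_\beta(\bY)$, so that
$\bX=\beta\sinh(\bA)$ and $\bY=\beta\sinh(\bB)$. Applying \eqref{mixture:eq} to
each singular value of $\bA$ and of $\bB$ gives
\begin{equation}\label{layers:eq}
  \bX-\bY=\int\bD_s\,d\mu(s)~,\qquad\text{where }\bD_s=S_s(\bA)-S_s(\bB)~.
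\end{equation}
Let $r_0=k$, and for $s>0$ let
$r_s=\#\{i:\sigma_i(\bA)>s\}+\#\{i:\sigma_i(\bB)>s\}$. Then
$\rank(\bD_s)\le r_s$. A singular value $a$ is counted exactly when $s\in(0,a)$,
so by \eqref{mass:eq},
\begin{equation}\label{rank:eq}
  \int r_s\,d\mu
  \le\beta k+\sum_{i=1}^k\big(\beta\sinh\sigma_i(\bA)+\beta\sinh\sigma_i(\bB)\big)
  =\beta k+\|\bX\|_1+\|\bY\|_1\le L~.
\end{equation}
It follows that
\begin{align*}
  \|\bX-\bY\|_1^2
  &\le\Big(\int\sqrt{r_s}\,\|\bD_s\|_2\,d\mu\Big)^2
    &&[\text{Triangle inequality in \eqref{layers:eq}, and \eqref{norms:eq}}]\\
  &\le L\int\|\bD_s\|_2^2\,d\mu
    &&[\text{Cauchy--Schwarz and \eqref{rank:eq}}]\\
  &\le L\int\ip{\bD_s}{\bA-\bB}\,d\mu
    &&[\text{Lemma~\ref{threshold:lemma}}]\\
  &=L\,\ip{\bX-\bY}{\nabla\Phi_\beta(\bX)-\nabla\Phi_\beta(\bY)}~.
    &&[\text{Equation~\eqref{layers:eq}}]
\end{align*}
Finally, apply this inequality to $\bY_\theta=\bY+\theta(\bX-\bY)\in B_\tau$ and
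$\bY$, divide by $L\theta$, and integrate over $\theta\in(0,1]$:
\[
  \dv{\bX}{\bY}
  =\int_0^1\ip{\bX-\bY}{\nabla\Phi_\beta(\bY_\theta)-\nabla\Phi_\beta(\bY)}\,d\theta
  \ge\int_0^1\frac{\theta}{L}\|\bX-\bY\|_1^2\,d\theta
  =\frac{\|\bX-\bY\|_1^2}{2L}~.\qedhere
\]
\end{proof}

\subsection{SHU algorithm}

Let $\calK\subseteq B_\tau$ be a closed convex set containing $\mathbf{0}$. The
Spectral Hypentropy Update (SHU) of \citet{GHS} starts from $\bW^1=\mathbf{0}$.
With a learning rate $\eta>0$ and a (sub)gradient $\bG^t$ of $\ell_t$ at
$\bW^t$, it sets
\[
  \bW^{t+\frac12}=\beta\sinh\big(\arcsinh(\bW^t/\beta)-\eta\bG^t\big)~,
  \qquad
  \bW^{t+1}=\argmin_{\bU\in\calK}\dv{\bU}{\bW^{t+\frac12}}~.
\]

\begin{theorem}\label{regret:theorem}
Suppose that $\gamma=\beta/\tau\le1$ and that $\|\bG^t\|_\infty\le G_\infty$ in
every round. Then SHU with
\[
  \eta=\frac{1}{G_\infty}\sqrt{\frac{2\log(3/\gamma)}{T(2+\gamma k)}}
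  \qquad\text{has}\qquad
  \regret_T\le\tau G_\infty\sqrt{2T(2+\gamma k)\log(3/\gamma)}~.
\]
\end{theorem}
\begin{proof}
Since $\phi_\beta(x)-\phi_\beta(0)\le x\arcsinh(x/\beta)$, every
$\bU\in B_\tau$ satisfies
\[
  \dv{\bU}{\mathbf{0}}=\Phi_\beta(\bU)-\Phi_\beta(\mathbf{0})
  \le\tau\arcsinh(1/\gamma)
  =\tau\log\frac{1+\sqrt{1+\gamma^2}}{\gamma}\le\tau\log(3/\gamma)~.
\]
Theorem~\ref{main:theorem} lets us take $L=\tau(2+\gamma k)$ in
Lemma~\ref{omd:lemma}. For every $\eta>0$ this gives
\begin{equation}\label{regret:eq}
  \regret_T\le\frac{\tau\log(3/\gamma)}{\eta}
  +\frac{\eta\,\tau(2+\gamma k)\,TG_\infty^2}{2}~,
\end{equation}
and it remains to substitute the stated learning rate.
\end{proof}

The bound of \citet{GHS} is
$C\tau G_\infty\sqrt{T(1+\gamma k)\log(3/\gamma)}$ with $C=4$.
Theorem~\ref{regret:theorem} gives $C=2$. With their learning rate
$\eta=\frac{1}{2G_\infty}\sqrt{\log(3/\gamma)/(T(1+\gamma k))}$,
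inequality \eqref{regret:eq} gives $C=5/2$.

\section{Discussion}

The proof accounts for each term of the modulus. The term $\beta\min\{m,n\}$
comes from the atom of $\mu$: it is the cost of measuring gradient descent in
the trace norm. The smaller dimension appears because it bounds the rank of
every $m\times n$ matrix. The term $2\tau$ comes from the positive thresholds.
It is free of the dimension because each singular value of $\bX$ or $\bY$ is
charged no more than its own size.

For $k\ge2$ the modulus is within a factor of two of the best possible. To see
this, take $\bX$ diagonal with entries $(x,0,\dots,0)$, where $0<x<\tau$, and
$\bH$ diagonal with entries $(\sqrt{x^2+\beta^2},\beta,\dots,\beta)$. As
$\phi_\beta''(x)=(x^2+\beta^2)^{-1/2}$, the second derivative of $\Phi_\beta$ at
$\bX$ along $\bH$ equals $\|\bH\|_1$. Hence no modulus exceeds $1/\|\bH\|_1$,
and letting $x\to\tau$, none exceeds $(\tau+\beta(k-1))^{-1}$.

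\appendix
\section{Online Mirror Descent}\label{omd:sec}

The following is the textbook analysis of mirror descent, specialized to SHU. It
plays no part in the proof of Theorem~\ref{main:theorem}.

\begin{lemma}\label{omd:lemma}
If $\Phi_\beta$ is $L^{-1}$-strongly convex in the trace norm on $B_\tau$ and
$\|\bG^t\|_\infty\le G_\infty$ for all $t$, then SHU satisfies
\[
  \regret_T\le\frac{1}{\eta}\max_{\bU\in\calK}\dv{\bU}{\mathbf{0}}
  +\frac{\eta LTG_\infty^2}{2}~.
\]
\end{lemma}
\begin{proof}
Fix $\bU\in\calK$. By Lemma~\ref{gradient:lemma},
$\nabla\Phi_\beta(\bW^{t+\frac12})=\nabla\Phi_\beta(\bW^t)-\eta\bG^t$.
First-order optimality of the projection, followed by the definition of $D$,
gives
\begin{align*}
  \eta\ip{\bG^t}{\bW^{t+1}-\bU}
  &\le\ip{\nabla\Phi_\beta(\bW^{t+1})-\nabla\Phi_\beta(\bW^t)}{\bU-\bW^{t+1}}\\
  &=\dv{\bU}{\bW^t}-\dv{\bU}{\bW^{t+1}}-\dv{\bW^{t+1}}{\bW^t}~.
\end{align*}
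Let $\delta=\|\bW^t-\bW^{t+1}\|_1$. Both iterates lie in $B_\tau$, so by
\eqref{norms:eq} and strong convexity,
\[
  \eta\ip{\bG^t}{\bW^t-\bW^{t+1}}
  \le\eta G_\infty\delta
  \le\frac{\eta^2LG_\infty^2}{2}+\frac{\delta^2}{2L}
  \le\frac{\eta^2LG_\infty^2}{2}+\dv{\bW^{t+1}}{\bW^t}~.
\]
Adding the two bounds and using convexity of $\ell_t$ yields
\[
  \eta\big(\ell_t(\bW^t)-\ell_t(\bU)\big)
  \le\dv{\bU}{\bW^t}-\dv{\bU}{\bW^{t+1}}+\frac{\eta^2LG_\infty^2}{2}~.
\]
Sum over $t$, and use $\bW^1=\mathbf{0}$ and $\dv{\bU}{\bW^{T+1}}\ge0$.
\end{proof}

\end{document}
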